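# PSEUDO-TRANSIENT CONTINUATION AND THE COST OF HIDDEN TIME SCALES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-transient continuation ($\Psi$tc) computes steady states with linearly implicit time steps that grow as the residual falls. We study it for smooth ODEs and index-1 differential-algebraic equations with $k$ well-separated, damped time scales, whose fast and slow directions vary with the state and are unknown to the solver. We assume that the trajectory descends a chain of attracting slow manifolds to a stable steady state, and that arithmetic and linear solves are exact. Let $\kappa$ be the ratio of the fastest rate to the slowest.

We prove that $\Psi$tc with the switched evolution relaxation (SER) step converges to that steady state whenever the initial step times the initial residual norm is below a threshold independent of $\kappa$. If the SER step is multiplied by a prescribed periodic sequence, a fixed accuracy is reached from consistent data in $O((\log\log\kappa)^{k-1})$ steps. For $k\ge2$ and a small fixed tolerance, this order is optimal in the worst case over small perturbations of any such system, among all deterministic and randomized algorithms that sample the residual and its derivatives. Unmodified SER can require on the order of $\kappa^{1/3}$ steps.

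**Key words.** pseudo-transient continuation, multirate systems, differential-algebraic equations, slow manifolds, global convergence, oracle complexity

**AMS subject classifications.** 65H10, 65L04, 65L80, 65Y20, 34E13

## 1. Introduction

Pseudo-transient continuation is meant for problems in which the desired root of a nonlinear system is selected by a transient that is too expensive to resolve. A common source of the expense is a wide range of time scales. If the fast mechanisms are known, they can be replaced by algebraic constraints. Coffey, Kelley, and Keyes [6] analyzed $\Psi$tc for the resulting differential-algebraic equations (DAEs), and observed in a flow computation that the constrained formulation took fewer steps. They also asked for guidance on the initial time step.

Often the fast mechanisms are not known, and the solver has only a residual and its Jacobian. Does the method then remain reliable as the time scales separate? How much work is lost by not knowing the constraints? We answer both questions for systems with any fixed number of damped time scales.

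### 1.1. Single-Rate Dynamics

Consider

$$Dx'=-F(x),\qquad x(0)=x_0\in R^N,\qquad D=\operatorname{diag}(0,I),\tag{1.1}$$

where the zero block has order $N_0\ge0$. The $\Psi$tc iteration is

$$x_{n+1}=x_n+s_n,\qquad(\delta_n^{-1}D+F'(x_n))s_n=-F(x_n),\tag{1.2}$$

and it stops if $F(x_n)=0$. The SER rule [16] is

$$\delta_n=h/\|F(x_n)\|,\qquad h=\delta_0\|F(x_0)\|.\tag{1.3}$$

Global convergence was proved for ODEs in [12], for index-1 DAEs in [6], and for nonsmooth problems in [8]. These results concern one fixed $F$ and a sufficiently small $\delta_0$, and they leave open the possibility that $\inf\delta_n=0$. The proof in [6] compares (1.2) with the explicit Euler method throughout the transient. It does not control how $\delta_0$ or the number of steps depends on the time scales. Other analyses use trust regions for gradient flows [10], or choose the step so as to reduce the residual [1, 7].

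### 1.2. Multirate Dynamics

We consider residuals of the form

$$F(x)=A(x)EG(x)=\sum_{i=0}^k\epsilon_iA_i(x)g_i(x),\qquad 1=\epsilon_0=\epsilon_1>\epsilon_2>\dots>\epsilon_k=\kappa^{-1}.\tag{1.4}$$

Here $G=(g_0,\dots,g_k)$ has blocks of sizes $N_0\ge0$ and $N_1,\dots,N_k\ge1$, and $E=\operatorname{diag}(\epsilon_iI)$. The matrix $A=[A_0,\dots,A_k]$ is nonsingular and has the form $\operatorname{diag}(I_{N_0},\ast)$. Thus $g_0=0$ is the explicit constraint, if there is one, and $g_1,\dots,g_k$ are mechanisms acting at $k$ different rates. The solver sees $F$, but not $A$ or $G$. A constant scaling matrix in front of the time derivative can be absorbed in $A$; the resulting change of residual norm affects only constants.

Any system $y_i'=-\epsilon_ig_i(y)$ takes the form (1.4) after a nonlinear change of variables. So does a residual $A_1g_1+\epsilon F_1$, if $A_1$ can be completed to a nonsingular $[A_1,A_2]$. Indeed, writing $F_1=A_1\phi+A_2g_2$ gives $F=A_1(g_1+\epsilon\phi)+\epsilon A_2g_2$. The continuous dynamics of such systems is described by the theory of Hoppensteadt [11]; see [14] for a coordinate-free treatment.

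The numerical difficulty comes from curvature. A step of length $h$ along a slow manifold typically leaves it by a distance of order $h^2$. This creates a fast residual, and a change in the Jacobian in the slow directions, that can exceed the slow terms by a factor $h^2\kappa$. Our analysis starts from the observation that the harmful part of the Jacobian is $O(\|F\|)$. The term $\delta^{-1}=\|F\|/h$ dominates it, whatever the rates.

Under Assumption 2.1 below, and for well-separated rates, we prove the following.

1. Steps with $\delta_n\|F(x_n)\|\le h_0$ and $\sum\delta_n=\infty$ lead to the physical steady state, where $h_0$ is independent of the rates. In particular, SER with $h\le h_0$ cannot stagnate (Theorem 2.4).
2. A periodic modulation of $h$ reaches a fixed accuracy from consistent data with $O((\log\log\kappa)^{k-1})$ linear solves. It uses only $k$ and an upper bound for $\kappa$ (Theorem 3.1).
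3. For $k\ge2$ and a small fixed tolerance, every algorithm based on local evaluations of $F$ needs that many evaluations in the worst case, up to a constant factor (Theorem 3.4).
4. Without the modulation, SER can need on the order of $\kappa^{1/3}$ steps for a quadratic system in two unknowns (Proposition 4.1).

Several earlier results are related. Error bounds uniform in the stiffness are known for Rosenbrock methods when the fast variables are separated [9]. A coordinate-free theory for the fully implicit Euler method is given in [3]. Regularizing Newton's method by the residual norm gives local quadratic convergence to nonisolated minimizers [15].

The closest complexity result we know is that of Kelner et al. [13]. They minimize sums of strongly convex functions that act on $k$ unknown, fixed, orthogonal subspaces. They use a recursive schedule of gradient steps, and their upper and lower bounds contain a factor $(\log\kappa)^{k-1}$. We borrow the idea of recursively repairing a long step with shorter ones. Here the manifolds are curved, the scales interact, there is no objective function, and the root is selected by the dynamics. Our recursion has the same form as that of the multigrid cycles in [4].

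We prove convergence in § 2, bound the cost in § 3, and give the example in § 4.

## 2. $\Psi$tc for Multirate Systems

Fix a reference pair $(\bar A,\bar G)$, with the block structure of (1.4), on an open set $\Omega\subset R^N$. Norms are Euclidean unless stated otherwise. The subscript $<j$ selects blocks $0,\dots,j-1$. If $N_0=0$, block $0$ is omitted throughout.

Let $M=\bar G'\bar A$, and let $S_0,S_1,\dots$ be the pivots of block Gaussian elimination on $M$. Thus $S_0=M_{00}$, and $S_i$ is the Schur complement of the leading submatrix $M_{<i}$ in $M_{<i+1}$. Let $\Omega_j$ be the open set on which $S_0$ is nonsingular and all eigenvalues of $S_1,\dots,S_j$ have positive real part.

On the time scale $1/\epsilon_j$, the faster mechanisms act as constraints and the slower ones are frozen. This gives the DAE

$$\bar g_{<j}(x)=0,\qquad(\bar A^{-1}x')_j=-\bar g_j(x),\qquad(\bar A^{-1}x')_i=0\quad(i>j),$$

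which has index at most one on $\Omega_{j-1}$. For consistent data it is equivalent to

$$x'=-f_j(x),\qquad f_j=P_j\bar A_j\bar g_j,\qquad P_j=I-\bar A_{<j}M_{<j}^{-1}\bar g_{<j}'.\tag{2.1}$$

Note that $P_j\bar A_{<j}=0$, that (2.1) conserves $\bar g_{<j}$, and that $f_j=0$ exactly where $\bar g_j=0$. We assume that these $k$ problems, solved in succession, lead to a stable steady state.

**ASSUMPTION 2.1.**

1. *$\bar A$ and $\bar G$ are bounded in $C^2(\Omega)$, $\bar A^{-1}$ is bounded, and $\bar G$ is Lipschitz continuous on $\Omega$.*
2. *There are points $p_0,\dots,p_k$, with $\bar g_0(p_0)=0$, such that for $1\le j\le k$ the solution $\gamma_j$ of (2.1) with $\gamma_j(0)=p_{j-1}$ stays in $\Omega_{j-1}$ for all $t\ge0$ and converges to $p_j\in\Omega_j$.*

For $k=1$ this says that the trajectory of an index-1 DAE converges to a linearly stable steady state. No stability of $S_j$ is required along $\gamma_j$ except at its limit.

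Let $\mathcal P(\eta)$ be the class of residuals (1.4) with

$$\|A-\bar A\|_{C^2(\Omega)}+\|G-\bar G\|_{C^2(\Omega)}\le\eta,\qquad\epsilon_{j+1}\le\eta\,\epsilon_j\quad(1\le j<k).$$

There is no lower bound on the ratios of the rates. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, may change from line to line. They depend on the reference pair and its trajectory, but not on $F\in\mathcal P(\eta)$, the rates, the time steps, or the small parameters $h_0$ and $\eta$.

Assumption 2.1 gives $\bar g_{<j}=0$ on $\gamma_j$ and $\bar g_j(p_j)=0$. Hence $\bar G(p_k)=0$, and $\bar G'(p_k)$ is nonsingular. For small $\eta$, the contraction mapping theorem gives a unique zero $x^*$ of $G$ in a fixed ball about $p_k$. On that ball

$$\|x^*-p_k\|\le C\eta,\qquad c\|x-x^*\|\le\|G(x)\|\le C\|x-x^*\|.\tag{2.2}$$

### 2.1. A Single Step

One estimate serves for every phase of the iteration. Put $\epsilon_{k+1}=0$ and fix $j\in\{1,\dots,k+1\}$. Let $K\subset\Omega_{j-1}$ be a compact set on which $\bar g_{<j}=0$ and, if $j\le k$, $\bar g_j$ does not vanish.

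On a compact neighborhood of $K$ in $\Omega_{j-1}$, factor $M_{<j}=LU$. Here $L$ is unit block lower triangular, and $U$ is block upper triangular with diagonal blocks $S_i$. For $0<i<j$, let $H_i$ be the positive definite solution of $H_iS_i+S_i^TH_i=I$, and set

$$|z|_{i,x}=\Theta^i\,(z^TH_i(x)z)^{1/2}.$$

All these matrices are $C^1$ functions of $x$. The Lyapunov equation gives $\beta>0$, independent of $\Theta$, for which the first inequality below holds. We then fix $\Theta$ so large that the second holds:

$$|(I+tS_i)z|_{i,x}\ge(1+2\beta t)|z|_{i,x}\quad(t\ge0),\qquad|U_{il}z|_{i,x}\le\frac{\beta}{2k}|z|_{l,x}\quad(0<i<l<j).\tag{2.3}$$

Define

$$a_i(x)=\|g_0(x)\|+\big|(L(x)^{-1}g_{<j}(x))_i\big|_{i,x}\quad(0<i<j),\qquad\Phi(x)=\|g_0(x)\|+\sum_{0<i<j}a_i(x).$$

Then $c\|g_{<j}\|\le\Phi\le C\|g_{<j}\|$. Let $\mathbf 1\in R^{j-1}$ be the vector of ones, and put

$$\hat E=\operatorname{diag}(\epsilon_1,\dots,\epsilon_{j-1}),\qquad B=2\beta I-(\beta/k)\mathbf 1\mathbf 1^T.$$

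The matrix $B$ is symmetric, has spectrum in $[\beta,2\beta]$, and satisfies $B\mathbf 1\ge\beta\mathbf 1$. Vector inequalities are componentwise, and empty sums are zero.

**LEMMA 2.1.** *There is $d>0$ with the following property. Let $h_0,\eta\le d$, $F\in\mathcal P(\eta)$, $\operatorname{dist}(x,K)\le d$, $\delta>0$, and $\delta\|F(x)\|\le h_0$. Then $\delta^{-1}D+F'(x)$ is nonsingular. If $s$ is the $\Psi$tc step, $x_+=x+s$, and $\tau=\delta\epsilon_j$, then*

*(a) $\tau\le Ch_0$, $\ \|s\|\le C(\|g_0(x)\|+\delta\|F(x)\|)$, and $\|g_0(x_+)\|\le C\|s\|^2$;*

*(b) there is $\tilde a\ge0$ with $(I+\delta B\hat E)\tilde a\le a(x)+C\tau\mathbf 1$ and $a(x_+)\le\tilde a+C\|s\|^2\mathbf 1$;*

*(c) $\Phi(x_+)+c\|s\|\le\Phi(x)+C\tau$;*

*(d) if $j=k+1$, then $\Phi(x_+)\le\Phi(x)\exp(-c\min(1,\delta\epsilon_k))$;*

*(e) if $j\le k$, then $\Phi(x_+)\le\max(\Phi(x),C(h_0+\eta))$ and*

$$P_j(x)s=-\tau f_j(x)+O\big((h_0+\eta)(\|s\|+\tau)\big).$$

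*Proof.* The constants below do not depend on $d$, which we reduce finitely many times. The product rule gives

$$F'(x)s=AEG's+Rs,\qquad Rs=(A's)EG.$$

The algebraic rows of $R$ vanish, and $\|R\|\le C\|EG\|\le C\|F(x)\|$. Therefore $\|\delta R\|\le Ch_0$.

Let $y$ be any vector, and suppose that $(\delta^{-1}D+F'(x))s=-AEy$. The $\Psi$tc step is the case $y=G(x)$. With $\tilde y=y+G's$ the equation becomes $(D+\delta R)s=-\delta AE\tilde y$, whose algebraic rows give $\tilde y_0=0$. Let $-w_0$ consist of the first $N_0$ components of $s$, and put $w_i=\delta\epsilon_i\tilde y_i$ for $i\ge1$. Then $(I+\delta R)s=-Aw$. Hence $c\|w\|\le\|s\|\le C\|w\|$, and

$$s=-\bar A(x)w+O((h_0+\eta)\|w\|),\qquad y=\tilde y+M(\xi)w+O(d\|w\|)\tag{2.4}$$

for any $\xi$ with $\|\xi-x\|=O(d)$. We shall take first $\xi=x$ and then $\xi=x_+$.

If $j\le k$, then $\|g_j(x)\|\ge c$, so $\tau\le C\delta\|F(x)\|\le Ch_0$. If $j=k+1$, then $\tau=0$. Put $\Delta=\tau\|y\|+d\|w\|$. For $i\ge j$ we have $\|w_i\|\le\tau\|\tilde y\|\le C\Delta$.

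Let $z=L(\xi)^{-1}y_{<j}$ and $\tilde z=L(\xi)^{-1}\tilde y_{<j}$. By (2.4),

$$z=\tilde z+U(\xi)w_{<j}+O(\Delta).$$

Since $L^{-1}$ is unit lower triangular, $z_0=y_0$, $\tilde z_0=0$, and

$$\delta\epsilon_i\tilde z_i=w_i+\sum_{0<l<i}\frac{\epsilon_i}{\epsilon_l}(L^{-1})_{il}w_l=w_i+O(\eta\|w\|)\qquad(0<i<j).$$

Consequently

$$S_0w_0=y_0-\sum_{0<l<j}\delta\epsilon_lU_{0l}\tilde z_l+O(\Delta),\qquad(I+\delta\epsilon_iS_i)\tilde z_i=z_i-\sum_{i<l<j}\delta\epsilon_lU_{il}\tilde z_l+O(\Delta).$$

Set $\tilde a_i=|\tilde z_i|_{i,\xi}$ and $\sigma=\delta\sum_{0<l<j}\epsilon_l\tilde a_l$. Collecting the bounds on the blocks of $w$ and absorbing $Cd\|w\|$ gives

$$\|w\|\le C(\|y_0\|+\sigma+\tau\|y\|).\tag{2.5}$$

By (2.3),

$$(1+2\beta\delta\epsilon_i)\tilde a_i\le|z_i|_{i,\xi}+\frac{\beta}{2k}\sigma+C\Delta.\tag{2.6}$$

Take $\xi=x$. Multiply (2.6) by $\delta\epsilon_i/(1+2\beta\delta\epsilon_i)\le\min(\delta\epsilon_i,1/(2\beta))$ and sum. This gives $\sigma\le\delta\sum\epsilon_i|z_i|_{i,x}+\sigma/4+C\Delta$. With (2.5) we obtain

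$$\|w\|\le C\Big(\|y_0\|+\delta\sum_{0<i<j}\epsilon_i\|z_i\|+\tau\|y\|\Big).$$

For $y=0$ this forces $s=0$, which proves nonsingularity.

From now on let $y=G(x)$. Then $\epsilon_i\|z_i\|\le C\sum_{l\le i}\epsilon_l\|g_l\|\le C\|F(x)\|$, and the bound on $\|s\|$ in (a) follows. Since $\|g_{<j}(x)\|\le Cd$, we have in particular $\|s\|\le Cd$. Taylor's theorem gives $G(x_+)=\tilde y+O(\|s\|^2)$, which completes (a).

Now take $\xi=x_+$. The Taylor estimate gives the second inequality in (b). Since $L$ and $H_i$ are Lipschitz continuous,

$$|z_i|_{i,x_+}\le a_i(x)-\|g_0(x)\|+Cd\|w\|.$$

Insert this in (2.6) and use (2.5). For small $d$,

$$(1+2\beta\delta\epsilon_i)\tilde a_i\le a_i(x)+(\beta/k)\sigma+C\tau,$$

which is the first inequality in (b).

Put $X=\|g_0(x)\|+\beta\sigma$. By (2.5), $\|s\|\le C(X+\tau)$. Summing the inequalities in (b), and using $\|s\|\le Cd$, we find

$$\mathbf 1^T\tilde a+X\le\Phi(x)+C\tau,\qquad\Phi(x_+)\le\mathbf 1^T\tilde a+C\|s\|^2\le\mathbf 1^T\tilde a+(X+\tau)/2.\tag{2.7}$$

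Thus $\Phi(x_+)+X/2\le\Phi(x)+C\tau$, which implies (c).

If $j=k+1$, then $\tau=0$ and $X\ge\beta\delta\epsilon_k\mathbf 1^T\tilde a$. So (2.7) gives

$$\Phi(x_+)\le\Big(1-\frac{\beta\delta\epsilon_k}{2(1+\beta\delta\epsilon_k)}\Big)\Phi(x),$$

and (d) follows.

Finally, let $j\le k$. If $\Phi(x_+)>\Phi(x)$, then $X\le C\tau$. Hence $\|s\|\le Ch_0$ and $\tilde a_i\le\sigma/(\delta\epsilon_i)\le C\eta$, so $\Phi(x_+)\le C(h_0+\eta)$ by (2.7). For the last formula, apply $P_j$ to the first equation in (2.4). The blocks $w_{<j}$ drop out, $w_j=\tau(\bar g_j(x)+O(\eta+\|s\|))$, and $w_i=O(\eta\tau)$ for $i>j$. $\square$

### 2.2. Local Convergence

Call a sequence of positive time steps *admissible* if

$$\delta_n\|F(x_n)\|\le h_0\quad\text{for all }n.\tag{2.8}$$

Although $F'(x^*)$ has condition number of order $\kappa$, the region of local convergence does not shrink as $\kappa$ grows.

**THEOREM 2.2.** *Let Assumption 2.1 hold. There is an open ball $\mathcal U_k$ about $p_k$ such that, for $h_0$ and $\eta$ sufficiently small, $F\in\mathcal P(\eta)$, $x_0\in\mathcal U_k$, and admissible steps, the iteration is well defined and*

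$$\|x_n-x^*\|\le C\exp\Big(-c\sum_{i<n}\min(1,\epsilon_k\delta_i)\Big).\tag{2.9}$$

*Proof.* Use Lemma 2.1 with $j=k+1$ and $K=\{p_k\}$. Take $d$ so small that $x$ and $x_+$ lie in the ball where (2.2) holds. There $\Phi$ is equivalent to $\|x-x^*\|$, and by (d) it does not increase. So, as long as the earlier iterates are within $d$ of $p_k$,

$$\|x_n-p_k\|\le C(\|x_0-p_k\|+\eta).$$

This is at most $d$ if $\mathcal U_k$ and $\eta$ are small. The lemma therefore applies at every step, and (d) gives (2.9). $\square$

### 2.3. Global Convergence

We next show that the iteration follows each of the reduced problems (2.1) in turn.

**LEMMA 2.3.** *Let Assumption 2.1 hold, let $1\le j\le k$, and let $\mathcal U_j$ be an open neighborhood of $p_j$. There are $T_j\ge0$ and an open neighborhood $\mathcal U_{j-1}$ of $p_{j-1}$ such that the following holds for small $h_0$ and $\eta$. Let $F\in\mathcal P(\eta)$ and $x_0\in\mathcal U_{j-1}$, let the steps be admissible, and put $t_n=\epsilon_j\sum_{i<n}\delta_i$. While $t_n<T_j$, Lemma 2.1 applies at $x_n$ with $K=\gamma_j([0,T_j+1])$. At the first $n$ with $t_n\ge T_j$, we have $x_n\in\mathcal U_j$.*

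*Proof.* If $\gamma_j$ is constant, take $T_j=0$ and $\mathcal U_{j-1}=\mathcal U_j$. Otherwise $\bar g_j(\gamma_j(t))\ne0$ for every $t$, by uniqueness for (2.1). Choose $T_j$ with $\gamma_j(T_j)\in\mathcal U_j$, and take $d$ from Lemma 2.1. Put $\theta=\|x_0-p_{j-1}\|+h_0+\eta$ and $\tau_i=\epsilon_j\delta_i$.

Suppose that $x_0,\dots,x_{n-1}$ are within $d$ of $K$ and that $t_{n-1}<T_j$. Parts (a), (c), and (e) give

$$t_n\le T_j+Ch_0\le T_j+1,\qquad\max_{i\le n}\Phi(x_i)+\max_{i<n}\|s_i\|\le C\theta,\qquad\sum_{i<n}\|s_i\|\le C.$$

Let $\pi(x)=x-\bar A_{<j}(x)M_{<j}(x)^{-1}g_{<j}(x)$. Then $\pi(x_i)=x_i+O(\theta)$. By Taylor's theorem and (e),

$$\pi(x_{i+1})-\pi(x_i)=P_j(x_i)s_i+O(\theta\|s_i\|)=-\tau_if_j(x_i)+O(\theta(\|s_i\|+\tau_i)).$$

Summing, and comparing with (2.1), we obtain

$$x_n=p_{j-1}-\sum_{i<n}\tau_if_j(x_i)+O(\theta),\qquad\gamma_j(t_n)=p_{j-1}-\sum_{i<n}\tau_if_j(\gamma_j(t_i))+O(h_0).$$

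The discrete Gronwall inequality gives $\|x_n-\gamma_j(t_n)\|\le C\theta$. For small $\theta$ this is less than $d$, so the induction continues. At the first $n$ with $t_n\ge T_j$ we have $\|x_n-\gamma_j(T_j)\|\le C\theta$. This places $x_n$ in $\mathcal U_j$ when $\theta$ is small. $\square$

**THEOREM 2.4.** *Let Assumption 2.1 hold. There are $h_0,\eta>0$ and a neighborhood $\mathcal U_0$ of $p_0$, all independent of the rates, such that the following statements hold for every $F\in\mathcal P(\eta)$ and $x_0\in\mathcal U_0$.*

1. *For admissible steps the iteration is well defined and satisfies (2.9). In particular, $x_n\to x^*$ if $\sum\delta_n=\infty$.*
2. *For SER with $\delta_0\|F(x_0)\|\le h_0$, we have $\inf\delta_n>0$ and $x_n\to x^*$.*
3. *If $g_0(x_0)=0$, the solution of (1.1) exists for all $t\ge0$ and converges to the same point $x^*$.*

*Proof.* Start with $\mathcal U_k$ from Theorem 2.2, and use Lemma 2.3 to obtain $\mathcal U_{k-1},\dots,\mathcal U_0$. The iteration then divides into consecutive *stages*. Stage $j\le k$ is described by Lemma 2.3, and stage $k+1$ by Theorem 2.2. During the first $k$ stages the iterates are bounded and $\epsilon_k\sum\delta_i\le\sum_j(T_j+1)$. Hence (2.9) holds for all $n$ with a larger $C$. This proves part 1. Part 2 follows because $F$ is bounded, so that $\delta_n\ge h/C$.

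For part 3, fix $F$ and use a small constant step $\delta$. If $\|g_0(x_n)\|\le\delta$, then Lemma 2.1(a) gives $\|s_n\|\le C\delta$ and $\|g_0(x_{n+1})\|\le C\delta^2\le\delta$. The piecewise linear interpolants of the iterates are therefore uniformly Lipschitz continuous, and $Ds_n/\delta=-F(x_n)+O(\delta)$. As $\delta\to0$, a subsequence converges locally uniformly on $[0,\infty)$ to a solution of (1.1). The solution is unique, since the derivative of $g_0$ with respect to the algebraic variables is $S_0+O(\eta)$ and is nonsingular along it. Passing to the limit in (2.9) gives $\|x(t)-x^*\|\le Ce^{-c\epsilon_kt}$. $\square$

The quantity to be chosen at the start is thus the length $\delta_0\|F(x_0)\|$. Its safe range is determined by the reduced problems and does not depend on their speeds.

## 3. The Cost of Reaching Steady State

### 3.1. An Upper Bound

Theorem 2.4 allows us to shorten the SER step freely. We use short steps to remove the fast errors left by long ones. Let

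$$h_m^{\ast}=h^{(5/4)^m},\qquad m=0,1,2,\dots,$$

and fix an integer $\ell\ge1$. Define finite sequences of integers, called words, as follows. The word $W(q,m)$ is empty if $q=0$ or $m>\ell$. Otherwise it is the concatenation

$$W(q,m)=W(q-1,m),\ m,\ W(q,m+1).$$

Let $m_0,m_1,\dots$ be the periodic sequence whose period is $W(k-1,1)$ followed by $0$. We use the steps

$$\delta_n=h^{\ast}_{m_n}/\|F(x_n)\|.\tag{3.1}$$

For $k=1$ this is SER. For $\ell=3$ the period is $1,2,3,0$ if $k=2$, and $1,2,3,1,2,3,2,3,3,0$ if $k=3$. By Pascal's rule $W(q,m)$ has $\binom{\ell-m+1+q}{q}-1$ letters, so a period has $\binom{\ell+k-1}{k-1}$ steps.

**THEOREM 3.1.** *Let Assumption 2.1 hold, and take $\eta$ and $\mathcal U_0$ from Theorem 2.4. There are $\bar h\in(0,1/2]$ and $C$, independent of the rates, with the following property. Let $F\in\mathcal P(\eta)$, $x_0\in\mathcal U_0$, $g_0(x_0)=0$, and $0<h\le\bar h$. Choose $\ell\ge1$ with $h^{\ast}_\ell\le\kappa^{-8}$. Then, for $0<\zeta\le1/4$, the iteration (1.2), (3.1) satisfies $\|x_n-x^*\|\le\zeta$ for all*

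$$n\ge C\binom{\ell+k-1}{k-1}\Big(\frac1h+\log\log\frac1\zeta\Big).$$

The condition on $\ell$ holds if $(5/4)^\ell\ge8\log_2\kappa$. For fixed $h$ and $\zeta$, the cost is therefore $O((\log\log\kappa)^{k-1})$.

We prepare the proof with some bounds on the steps. Take $\bar h\le h_0$, so that (3.1) is admissible. A nonempty $W(q,m)$ begins with $m$ and ends with $\ell$, and it follows that $m_{n+1}\le m_n+1$. If $\|g_0(x_n)\|\le h^{\ast}_{m_n}$, Lemma 2.1(a) gives

$$\|s_n\|\le Ch^{\ast}_{m_n},\qquad\|g_0(x_{n+1})\|\le C(h^{\ast}_{m_n})^2\le h^{\ast}_{m_{n+1}}$$

for small $h$. By induction these bounds hold for all $n$.

Deleting the letters larger than $m+p$ from $W(q,m)$ gives the corresponding word for $\ell=m+p$. So, for $q<k$, the letter $m+p$ occurs at most $(p+2)^k$ times. Also $h^{\ast}_{m+p}\le2^{-p/4}h^{\ast}_m$. Hence

$$\sum\|s_n\|^2\le C(h^{\ast}_m)^2\ \text{ over any }W(q,m),\qquad\sum\|s_n\|^2\le Ch^2\ \text{ over any period}.\tag{3.2}$$

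Put $b_m=(h^{\ast}_m)^{3/2}$, so that $b_{m+1}=(h^{\ast}_m)^{15/8}$. For any fixed $C$ and sufficiently small $\bar h$,

$$C(h^{\ast}_m)^2\le b_{m+1}\le b_m,\qquad b_{\ell+1}=b_\ell\,(h^{\ast}_\ell)^{3/8}\le b_1\kappa^{-3}.\tag{3.3}$$

Now fix a stage $j\in\{1,\dots,k+1\}$, and let $x_{n_0}$ be its first iterate. For $0<i<j$ define scalar sequences

$$e_i(n_0)=\Phi(x_{n_0}),\qquad e_i(n+1)=\frac{e_i(n)}{1+\beta\epsilon_i\delta_n}+\|s_n\|^2,$$

and put

$$r(n)=\epsilon_j+\sum_{0<i<j}\epsilon_ie_i(n).$$

Note that $e_1\le e_2\le\dots\le e_{j-1}$. These sequences bound the residual with a constant that does not grow with the number of steps.

**LEMMA 3.2.** *Throughout stage $j$, $\|F(x_n)\|\le Cr(n)$. If $j=k+1$, then also $\Phi(x_n)\le Ce_k(n)$.*

*Proof.* For $j=1$ we have $r=1$, and there is nothing to prove. Let $j\ge2$. Since $\|g_0\|\le a_1$ and $\|g_i\|\le C\sum_{l\le i}a_l$ for $0<i<j$,

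$$\|F(x)\|\le C(\epsilon_j+\mathbf 1^T\hat Ea(x)).$$

The matrix $I+\delta_nB\hat E$ has nonpositive off-diagonal entries and positive column sums. Its inverse $Q_n$ is therefore nonnegative. By Lemma 2.1(b) there is $C_1\ge1$ with

$$a(x_{n+1})\le Q_n\big(a(x_n)+C_1\delta_n\epsilon_j\mathbf 1\big)+C_1\|s_n\|^2\mathbf 1.$$

The vector $\bar a=(C_1\epsilon_j/\beta)\hat E^{-1}\mathbf 1$ satisfies $Q_n(\bar a+C_1\delta_n\epsilon_j\mathbf 1)\le\bar a$, because $B\mathbf 1\ge\beta\mathbf 1$. By induction, $a(x_n)\le\bar a+C_1y_n$, where

$$y_{n_0}=\Phi(x_{n_0})\mathbf 1,\qquad y_{n+1}=Q_ny_n+\|s_n\|^2\mathbf 1.$$

Since $\mathbf 1^T\hat E\bar a\le C\epsilon_j$, it remains to estimate $\mathbf 1^T\hat Ey_n$.

We have $y_n=\phi_n(B\hat E)\mathbf 1$, where $\phi_{n_0}=\Phi(x_{n_0})$ and $\phi_{n+1}(\lambda)=\phi_n(\lambda)/(1+\delta_n\lambda)+\|s_n\|^2$. The function $\phi_n$ is nonnegative and nonincreasing for $\lambda\ge0$, and $e_i(n)=\phi_n(\beta\epsilon_i)$.

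Let $Z=\hat E^{1/2}B\hat E^{1/2}$. By the minimax principle its eigenvalues, in decreasing order, satisfy $\beta\epsilon_i\le\lambda_i\le2\beta\epsilon_i$. Let $\mu_i$ be the squared coordinates of $\hat E^{1/2}\mathbf 1$ in an orthonormal eigenbasis of $Z$. Then

$$\sum_i\mu_i/\lambda_i=\mathbf 1^TB^{-1}\mathbf 1\le k/\beta,$$

so $\mu_i\le2k\epsilon_i$. Therefore

$$\mathbf 1^T\hat Ey_n=\sum_i\mu_i\phi_n(\lambda_i)\le2k\sum_i\epsilon_ie_i(n).$$

If $j=k+1$, then $\bar a=0$. For $y\ge0$, the column sums of $I+\delta_nB\hat E$ give $\mathbf 1^TQ_ny\le\mathbf 1^Ty/(1+\beta\epsilon_k\delta_n)$. Thus $\mathbf 1^Ty_n\le ke_k(n)$, and $\Phi\le2\,\mathbf 1^Ta$ finishes the proof. $\square$

By Lemma 3.2, a step with letter $m$ has $\delta_n\ge ch^{\ast}_m/r(n)$. So

$$e_i(n+1)\le\frac{e_i(n)}{1+c\,\epsilon_ih^{\ast}_m/r(n)}+\|s_n\|^2.\tag{3.4}$$

The next lemma says that $W(q,m)$ reduces the contribution of up to $q$ fast scales to the level of the slower ones.

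**LEMMA 3.3.** *Consider an occurrence of $W(q,m)$ within stage $j$, where $1\le m\le\ell+1$. Let $0\le i\le\min(q,j-1)$ and $\bar r\ge b_{\ell+1}$. Suppose that*

$$\epsilon_j+\sum_{i<l<j}\epsilon_le_l\le\bar r$$

*from the start of the word to its end, and, if $i\ge1$, that $e_i\le b_m$ at its start. Then $r\le3^i\bar r$ at its end.*

*Proof.* We use induction on $i$ and, for fixed $i$, downward induction on $m$. The case $i=0$ is the hypothesis. If $m=\ell+1$, the word is empty and $r\le\bar r+ib_{\ell+1}\le3^i\bar r$.

Otherwise (3.2) and (3.3) give $e_i\le2b_m$ throughout the word. If $\epsilon_ib_m\le\bar r$, apply the result for $i-1$ to the same word, with $3\bar r$ in place of $\bar r$.

If $\epsilon_ib_m>\bar r$, apply the result for $i-1$ to the initial part $W(q-1,m)$, with $3\epsilon_ib_m$ in place of $\bar r$. Just before the middle letter $m$ we then have $r\le3^i\epsilon_ib_m$. By (3.4), just after it

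$$e_i\le Cb_m^2/h^{\ast}_m+C(h^{\ast}_m)^2\le C(h^{\ast}_m)^2\le b_{m+1}.$$

The result for $i$ and $m+1$ now applies to $W(q,m+1)$ with the original $\bar r$. $\square$

*Proof of Theorem 3.1.* Consider a full period within stage $j$, and let $\bar e_l$ be the values of $e_l$ at its start. If $j=k+1$, assume for now that $\bar e_k>b_1$. Let $i$ be the number of indices with $\bar e_l\le b_1$. Then $i\le k-1$. By (3.2) and (3.3), $e_l\le2\bar e_l$ throughout the period for $l>i$. Lemma 3.3 therefore applies to $W(k-1,1)$ with

$$\bar r=\epsilon_j+2\sum_{i<l<j}\epsilon_l\bar e_l\ \ge\ \epsilon_kb_1\ \ge\ b_{\ell+1}.$$

The last step of the period, whose letter is $0$, thus has $\delta\ge ch/\bar r$.

Some term of $\bar r$ is at least $\bar r/(k+1)$. If it is $\epsilon_j$, the stage time $t=\epsilon_j\sum\delta_n$ advances by at least $ch$. If it is $2\epsilon_l\bar e_l$, then at the end of the period

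$$e_l\le\frac{\bar e_l}{1+ch/\bar e_l}+Ch^2\le\bar e_l-c\min(\bar e_l,h).\tag{3.5}$$

The last inequality holds for small $h$, because $\min(\bar e_l,h)\ge b_1=h^{15/8}$.

Let $\psi(e)=e/h+\log(1+e/b_1)$. This function is increasing and concave, and $\psi'(e)\ge1/(2\min(e,h))$ for $e\ge b_1$. So (3.5) lowers $\psi(e_l)$ by at least $c$. By (3.2), no $\psi(e_l)$ rises by more than $Ch^{1/8}$ in a period. For small $h$, the quantity

$$\sum_{0<l<j}\psi(e_l)-t/h$$

therefore falls by at least $c$ in each period under consideration. It starts below $C/h$ and stays above $-C/h$, since $t\le T_j+1$ for $j\le k$ and $t=0$ for $j=k+1$. Hence each of the first $k$ stages ends within $C/h$ periods. Within $C/h$ further periods, some period of stage $k+1$ starts with $\bar e_k\le b_1$.

Consider such a period, and put $u=\bar e_k/h\le h^{7/8}$. By Lemma 2.1(c) and Lemma 3.2, its steps have total length at most $C\bar e_k$. So $\sum\|s_n\|^2\le C\bar e_k^2$, and every $e_l$ stays below $2\bar e_k$. Let $u_+$ be the value of $e_k/h$ at the end of the period.

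If $u\ge\kappa^{-2}$, Lemma 3.3 applies with $i=k-1$ and $\bar r=2\epsilon_k\bar e_k\ge b_{\ell+1}$. Then (3.4) gives $u_+\le Cu^2$. If $u<\kappa^{-2}$, the bound $r\le2k\bar e_k$ and (3.4) give $u_+\le C\kappa u^2\le Cu^{3/2}$. In both cases $u_+\le u^{5/4}$ for small $h$, and the argument repeats.

Since $\Phi$ does not increase in stage $k+1$, all iterates after the start of such a period satisfy $\|x_n-x^*\|\le Chu\le u$. So $O(\log\log(1/\zeta))$ further periods suffice. $\square$

### 3.2. A Lower Bound

If $A$ and $G$ could be evaluated separately, one could replace the rates by $\epsilon_j=\eta^{j-1}$ without moving $x^*$. Theorem 3.1 would then give a cost independent of $\kappa$. We now show that the dependence on $\kappa$ cannot be avoided when only $F$ is available.

A *query* at $x\in\Omega$ returns the germ of $F$ at $x$, and hence every derivative that exists there. An algorithm chooses its queries adaptively, possibly at random, and returns a point. It may know the reference pair and the rates, and its other computations are free. The proof uses Yao's averaging principle [17] and a chain of gates in the spirit of [5]. A single doubly logarithmic term, in the tolerance, occurs in the lower bounds for convex optimization in [2].

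**THEOREM 3.4.** *Let Assumption 2.1 hold with $k\ge2$, and let $\eta>0$ be small enough for Theorem 2.4. There are $c,\zeta,\kappa_0>0$, with $\zeta$ and $\kappa_0$ depending on $\eta$, such that the following holds for $\kappa\ge\kappa_0$ and $\epsilon_j=\kappa^{-(j-1)/(k-1)}$, $1\le j\le k$. For every algorithm that makes at most $c(\log\log\kappa)^{k-1}$ queries, there is $F\in\mathcal P(\eta)$ with these rates for which the algorithm returns a point within $\zeta$ of $x^*$ with probability at most $1/4$.*

*Proof.* We construct a random $F\in\mathcal P(\eta)$ on which every deterministic algorithm succeeds with probability at most $1/4$. Averaging then gives the assertion for randomized algorithms. Let $n\ge1$ be the bound on the number of queries. In this proof, distances between queries are measured in the maximum norm $|\cdot|_\infty$.

*The random problem.* Let $\chi:R\to[0,1]$ be smooth, equal to $1$ on $[-1/2,1/2]$, and supported in $(-1,1)$. Let $\varphi(x)$ be the product of the values of $\chi$ at the coordinates of $x$. Put $\omega=\epsilon_2^{1/4}$ and $g_0=\bar g_0$. For $1\le j\le k$, form $g_j$ by adding to the first component of $\bar g_j$ the function

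$$\alpha\sum_{p\ge0,\ 2^{-p}\ge\omega/4}\ \ \sum_{\nu\in\mathbb Z^N}8^{-p}\,\xi_{jp\nu}\,\varphi(2^px-\nu),$$

where the $\xi_{jp\nu}$ are independent and uniform on $[-1,1]$. At most $2^N$ bumps of each scale overlap, so this function has $C^2$ norm at most $C\alpha\sum2^{-p}$. Fix $\alpha\in(0,1]$, independent of $\kappa$, so that $\|G-\bar G\|_{C^2}\le\eta/2$. Let $\Gamma\ge1$ be a common Lipschitz constant of all these $G$ with respect to $|\cdot|_\infty$.

Put $\chi_i=\chi(\|g_i\|/\omega)$ and

$$F=\bar A_0\bar g_0+\sum_{j=1}^k\epsilon_j\,\chi_1\cdots\chi_{j-1}\,\bar A_jg_j.$$

The identity $1-\chi_1\cdots\chi_{j-1}=\sum_{0<i<j}\chi_1\cdots\chi_{i-1}(1-\chi_i)$ shows that $F=\bar A(I+Y)EG$. The only nonzero blocks of $Y$ are

$$Y_{ji}=-\frac{\epsilon_j}{\epsilon_i}\,\chi_1\cdots\chi_{i-1}(1-\chi_i)\,\frac{g_jg_i^T}{\|g_i\|^2},\qquad1\le i<j\le k.$$

The map $z\mapsto(1-\chi(\|z\|))z/\|z\|^2$ is smooth and bounded, with bounded derivatives. Since $\epsilon_j/\epsilon_i\le\omega^4$, we get $\|Y\|_{C^2}\le C\omega^4\omega^{-3}$. So $F\in\mathcal P(\eta)$ for large $\kappa$.

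*What a query reveals.* Say that a query $x$ *reaches level $j$* if $\|g_i(x)\|\le\omega$ for $1\le i<j$. If it does not, the $j$th term of $F$ vanishes near $x$. For each level $j$ reached, in increasing order, we give the algorithm every $\xi_{jp\nu}$ whose bump has $x$ in its support. These numbers determine which levels are reached, and they determine the germ of $F$. Conditional on what has been revealed, the remaining coefficients are still independent and uniform.

For a query $x$ that reaches level $j$, let $d_j(x)$ be its distance from the earlier queries that reach level $j$, truncated at $1$. If there are none, put $d_j(x)=1$. Define the 1-Lipschitz function

$$v_j=\max(\omega,\|g_j\|/\Gamma),$$

and let $\Lambda=512k\Gamma n/\alpha$. We claim that, with probability at least $7/8$,

$$d_j(x)^3\le\Lambda v_j(x)\quad\text{for every query }x\text{ and every level }j\text{ that it reaches}.\tag{3.6}$$

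This is immediate if $d=d_j(x)\le\omega$. Otherwise choose $p$ with $d/4<2^{-p}\le d/2$, and $\nu$ with $\varphi(2^px-\nu)=1$. The support of this bump lies within $3d/4$ of $x$, so its level-$j$ coefficient has not yet been revealed. Conditioning on all the other coefficients, the probability that $\|g_j(x)\|<\Gamma d^3/\Lambda$ is at most

$$\frac{\Gamma d^3}{\Lambda\alpha8^{-p}}\le\frac1{8kn}.$$

A union bound proves the claim.

*Counting queries.* Assume (3.6), and put $\rho_m=\omega^{8^{-m}}$, so that $\rho_{m+1}=\rho_m^{1/8}$. We prove the following by induction on $j$.

$(\ast)$ *If a query $y$ reaches level $j$ and $\rho_m\le\Lambda^{-8}$, then at least $\binom m{j-1}$ queries lie within $\rho_m/4$ of $y$.*

For $j=1$, the query $y$ itself suffices. Suppose that $(\ast)$ holds for $j$, and let $y$ reach level $j+1$. Then $v_j(y)=\omega$.

If a query $x$ reaches level $j$ and $v=v_j(x)\le\Lambda^{-8}$, then (3.6) and $\Lambda\ge512$ give $d_j(x)\le v^{1/4}/8<1$. So there is an earlier query $x'$ that reaches level $j$, with

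$$|x'-x|_\infty\le v^{1/4}/8,\qquad v_j(x')\le v^{1/4}.$$

Starting at $y$, pass repeatedly from $x$ to $x'$. After fewer than $n$ moves, this chain arrives at a query with $v_j>\Lambda^{-8}$.

For $0\le i<m$, let $y_i$ be the first member of the chain with $v_j>\rho_i$. Since $n\le\Lambda\le\rho_i^{-1/8}$,

$$\rho_i<v_j(y_i)\le\rho_i^{1/4},\qquad|y_i-y|_\infty\le n\rho_i^{1/4}/8\le\rho_{i+1}/8.$$

The ball of radius $\rho_i/4$ about $y_i$ therefore lies within $\rho_m/4$ of $y$. On this ball

$$\rho_i/2<v_j\le2\rho_{i+1}^2\le\rho_{i+1}/2,$$

so the $m$ balls are disjoint. By the induction hypothesis they contain at least $\sum_{i<m}\binom i{j-1}=\binom mj$ queries. This proves $(\ast)$.

*The final estimate.* Let $n\le c(\log\log\kappa)^{k-1}$ and $m=\lfloor\frac13\log\log\kappa\rfloor$, with natural logarithms. For large $\kappa$,

$$\log(1/\rho_m)\ge\frac{(\log\kappa)^{0.3}}{4(k-1)}\ge8\log\Lambda.$$

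If $c$ is small, then also $\binom m{k-1}>n$. Hence, by $(\ast)$, no query reaches level $k$ when (3.6) holds.

If no query reaches level $k$, then no coefficient of $g_k$ has been revealed when the algorithm returns its answer $\hat x$. Take $\zeta\le\alpha/(8\Gamma)$ so small that the ball of radius $\zeta$ about $x^*$ always lies in $\Omega$. Success then requires $\hat x\in\Omega$ and $\|g_k(\hat x)\|\le\Gamma\zeta$. Some bump with $p=0$ equals $1$ at $\hat x$, so this event has conditional probability at most $\Gamma\zeta/\alpha\le1/8$. The total probability of success is at most $1/8+1/8$. $\square$

## 4. An Example

SER converges with an initial step independent of $\kappa$, but it need not attain the cost in Theorem 3.1. Consider the ODE with $x=(u_1,u_2)$ and

$$F(x)=(u_1+u_2^2,\ \epsilon u_2)^T,\qquad\epsilon=1/\kappa.\tag{4.1}$$

Here $k=2$, $A=I$, and $S_1=S_2=1$. Assumption 2.1 holds on a large ball with $p_0=p_1=(-1,1)$ and $p_2=x^*=0$.

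**PROPOSITION 4.1.** *Fix $h>0$. For every sufficiently small $\epsilon$ there is $x_0$ with $\|x_0-p_0\|\le8(h\epsilon)^{2/3}$ such that the SER iteration (1.2), (1.3) for (4.1) satisfies $\|x_n-x^*\|\ge1/2$ for all $n\le(h\epsilon)^{-1/3}/18$.*

*Proof.* Let $g=u_1+u_2^2$, and let $s$ be the change in $u_2$ in one step. Solving (1.2) gives

$$s=-\frac{\delta\epsilon u_2}{1+\delta\epsilon},\qquad g_+=\frac{g+2u_2s}{1+\delta}+s^2.\tag{4.2}$$

Put $\lambda=(h\epsilon)^{1/3}$ and $g=\lambda^2z$. Uniformly for $u_2\in[1/2,1]$ and $z\in[1/8,8]$, as $\epsilon\to0$,

$$\delta=\frac{h}{\lambda^2z}(1+o(1)),\qquad s=-\frac{\lambda u_2}{z}(1+o(1)),\qquad z_+=\frac{u_2^2}{z^2}+o(1).$$

Thus $-9\lambda\le s<0$. Moreover $z_+<1/8$ when $z=8$, and $z_+>8$ when $z=1/8$.

Start with $u_2=1$ and $z_0\in I_0=[1/8,8]$. Let $n+1\le1/(18\lambda)$. Suppose that $I_n\subset I_0$ is a closed interval on which $z_0,\dots,z_n$ remain in $I_0$, and which $z_n$ maps onto $I_0$. Then $u_2\in[1/2,1]$ through step $n+1$. The continuous function $z_{n+1}$ takes values on both sides of $I_0$, so it maps some closed subinterval $I_{n+1}\subset I_n$ onto $I_0$. Any point of the last interval gives the required $x_0$. $\square$

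Formula (4.2) also shows why the SER residual oscillates. If $u_2\in[1/2,1]$ and $g=\epsilon^\theta$, with fixed $\theta\in(0,1)$ and $\theta\ne1/2$, then

$$g_+=\epsilon^{\min(2\theta,\,2-2\theta)+o(1)}.$$

To leading order, the exponent is transformed by the tent map. The iterates in the proposition stay near its unstable fixed point $2/3$, so the proposition is a worst-case statement. We make no claim about typical initial data.

## 5. Conclusion

For well-separated multirate systems that satisfy Assumption 2.1, the bound $\delta\|F\|\le h_0$ makes $\Psi$tc follow a succession of reduced DAEs that are never given to the solver. The threshold $h_0$ does not depend on the rates, and SER does not stagnate. With $k\ge2$ hidden time scales, the worst-case cost of reaching a small fixed tolerance has order $(\log\log\kappa)^{k-1}$. A periodic modulation of SER attains this order, and no method based on local evaluations of the residual improves it.

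Our constants depend on $k$, on the dimension, and on the reference system. Assumption 2.1 excludes folds of the slow manifolds. It also excludes undamped fast waves, unless they have been replaced by constraints. The schedule (3.1) contains very short steps, and we have neither analyzed it in finite precision or with inexact linear solves nor tested it numerically.
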